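# Tight Bounds for Asynchronous Multi-Agent TD Learning with Feedback-Driven Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous multi-agent temporal difference learning (`AsyncMATD`) achieves an $N$-fold speedup with $N$ agents when its bounded delays are independent of the data. We determine how much of this guarantee survives when the delays react to $b\ge1$ bits of feedback per round. Let $\bar\tau$ be the mixing time plus the maximum delay, $\gamma$ the discount factor, and $\omega$ a lower bound on the feature covariance. For small step sizes and $N\gtrsim b\bar\tau/(\omega(1-\gamma))$, we bound the steady-state mean-square error, at unit noise level, by $O(b\bar\tau/(\omega(1-\gamma)^2N))$. Our main contribution is a pair of matching lower bounds, valid once the mixing time exceeds a universal constant. A two-state example attains this error however small the step size is. For $\gamma\ge1/2$ and small $\omega$, a three-state example diverges almost surely when $N$ is a constant factor below the threshold. We also study delays that depend on the exact broadcast iterates. The error is then $O(2^{\tau_{\max}}/N)$ for large $N$ under i.i.d. sampling. Under Markovian sampling, on state spaces that grow with $N$, one-step delays keep it bounded away from zero for every $N$.

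## I. Introduction

Cooperation among $N$ agents can reduce the sample complexity of reinforcement learning by a factor of $N$, even when each agent's data are Markovian [2]. For asynchronous systems, such a speedup was established under i.i.d. sampling in [3]. Dal Fabbro, Adibi, Mitra and Pappas [1] obtained it under Markovian sampling for `AsyncMATD`, in which a server averages stale temporal difference (TD) directions. Related work treats single-agent delayed stochastic approximation [4] and proposes delay-adaptive multi-agent rules [5].

The only stated assumption on the delays in [1] is boundedness, but the proof also treats the time stamps as independent of the observations. A network whose scheduling responds to the progress of training does not have this property. We therefore ask *how far the guarantee of [1] can be extended to delays that depend on feedback*.

Adversaries with access to the data are known to be harmful. A scheduler that sees all random choices can slow down asynchronous stochastic gradient descent [6], and reordering the training data can corrupt it [7]. TD learning can also diverge when transitions are weighted by the wrong distribution [8]. These results do not address a scheduler that sees only a few bits per round about a large population, or only the server's averaged iterate. To our knowledge, no tight bounds were known in this setting.

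**Contributions.** For schedulers with $b$ bits of feedback per round, we find the worst-case steady-state error of `AsyncMATD` and the number of agents it needs for stability. Both are determined up to universal constants, for small step sizes and mixing times above a constant (Theorems 1 and 2). The divergence example also requires $\gamma\ge1/2$ and small $\omega$. For schedulers that see the exact iterates, we separate i.i.d. from Markovian sampling (Theorem 3).

Our first scheduler adapts the keep-or-undo rule of one-bit distributed beamforming [9], with delays in place of carrier phases. The upper bound controls selection bias through mutual information, following Russo and Zou [10]; see [11] for adaptive analysis of correlated data. It also uses contraction of information along a Markov chain, as in [12], and an induction in the spirit of [4]. Our second scheduler draws on timing watermarks [13] and on the leakage of repeated aggregates [14].

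## II. System Model and Problem Formulation

**Policy Evaluation with Linear Function Approximation.** A fixed policy induces a transition matrix $P$ on a finite set $\mathcal S$ and a reward function with $|R|\le\bar r$. The discount factor is $\gamma\in(0,1)$. The value of state $s$ is approximated by $\langle\phi(s),\theta\rangle$, where $\theta\in\mathbb R^m$ and $\|\phi(s)\|\le1$. A transition $o=(s,s')$ gives the TD direction
$$
\mathbf g(\theta,o)=\big(R(s)+\gamma\langle\phi(s'),\theta\rangle-\langle\phi(s),\theta\rangle\big)\phi(s),
$$
which is $2$-Lipschitz in $\theta$.

**Asynchronous multi-agent TD Learning.** The $N$ agents run independent copies of the chain from a common initial state. Agent $i$ observes $o_{i,k}=(s_{i,k},s_{i,k+1})$ in round $k$. The update of `AsyncMATD` [1] is
$$
\theta_{k+1}=\theta_k+\alpha v_k,\qquad v_k=\frac1N\sum_{i=1}^N\mathbf g(\theta_{t_{i,k}},o_{i,t_{i,k}}).\tag{1}
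$$
We call the $i$-th summand the *message* of agent $i$, the integer $t_{i,k}\ge0$ its *time stamp*, and $k-t_{i,k}$ its *delay*. Delivery is *in order* if $t_{i,k}$ is nondecreasing in $k$.

**Assumption 1.** All delays lie in $\{0,\dots,\tau_{\max}\}$, where $\tau_{\max}\ge1$.

*Feedback model.* The delays are chosen by a scheduler. It may know the problem and the step size, and may use a random seed $U$ independent of the observations.

**Definition 1.** For an integer $b\ge1$, a *rate-$b$ scheduler* chooses the delays of round $k$ as a function of $U,Y_0,\dots,Y_{k-1}$. Here $Y_j\in\{0,1\}^b$ is any function of $U$ and the observations with time stamps at most $j$. A *broadcast scheduler* chooses the delays of round $k$ as a function of $U,\theta_0,\dots,\theta_k$.

The budget of $b$ bits is shared by the whole network. For example, a scheduler that reads the iterate at $B$ bits per coordinate has rate $mB$.

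**Objective and Challenges.** We seek the worst-case behavior of (1) over these schedulers. A lower bound must accumulate information about many agents before their chains forget it. An upper bound must work without independence between the messages, since the feedback couples all the time stamps.

## III. Main results

**Assumption 2.** The matrix $P$ is irreducible and aperiodic, with stationary distribution $\pi$. Moreover, $\sum_s\pi(s)\phi(s)\phi(s)^\top\succeq\omega I$ for some $\omega\in(0,1]$.

**Definition 2.** The chain *mixes within* $\tau_{\rm mix}\ge1$ steps if any two rows of $P^{\tau_{\rm mix}}$ are at total variation distance at most $1/2$.

An *instance* is a problem that satisfies these conditions for the given $\omega,\gamma,\tau_{\rm mix}$. Let $\theta^*$ be the zero of the stationary mean of $\mathbf g$. Set $\delta_k=\|\theta_k-\theta^*\|$ and $\sigma=\max\{1,\bar r,\|\theta^*\|,\delta_0\}$. A *scalar instance* has $m=1$ and $\sigma=1$. We write
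$$
\kappa=\omega(1-\gamma),\qquad \bar\tau=\tau_{\rm mix}+\tau_{\max},\qquad h=\tau_{\rm mix}\lceil\log_2N\rceil+\tau_{\max}.
$$
Below, $c,C_0,C_1$ are positive universal constants.

**Theorem 1 (lower bounds).** *Let $N,b,\tau_{\max}\ge1$ and $\tau_{\rm mix}\ge1/c$. There is an in-order rate-$b$ scheduler with the following properties.*

*(a) There is a two-state scalar instance on which, for every $0<\alpha\le c\kappa/\bar\tau$,*
$$
\liminf_{T\to\infty}\big(\mathbb E\theta_T-\theta^*\big)\ge\frac{c}{\sqrt\omega(1-\gamma)}\min\left\{1,\sqrt{\frac{b\bar\tau}{N}}\right\}.\tag{2}
$$

*(b) Suppose that $\gamma\ge1/2$, $\omega\le c$ and $N\le cb\bar\tau/\kappa$. There is a three-state scalar instance on which, for every $0<\alpha\le c\kappa/\bar\tau$,*
$$
\liminf_{T\to\infty}T^{-1}\log\delta_T\ge\alpha\kappa\qquad\text{almost surely}.
$$

*The feedback depends only on messages that the server has used. For $b=1$, it is $Y_k=\mathbf 1\{\theta_{k+1}-\theta_k\ge\theta_k-\theta_{k-1}\}$.*

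**Theorem 2 (matching upper bound).** *Let $N\ge C_0b\bar\tau/\kappa$ and $0<\alpha\le\kappa/(C_0h)$. For every instance, every rate-$b$ scheduler and every $T\ge0$,*
$$
\mathbb E\delta_T^2\le18\sigma^2e^{-\alpha\kappa T/4}+\frac{C_1\sigma^2\,b\bar\tau}{\omega(1-\gamma)^2N}.\tag{3}
$$

In the next result, *i.i.d. sampling* means that all the $o_{i,k}$ are independent stationary transitions.

**Theorem 3 (exact broadcasts).**

*(a) Consider Markovian sampling with $\tau_{\max}=1$ and $\tau_{\rm mix}=3$. For every $N$ there is a scalar instance with $\mathrm{poly}(N)$ states on which, for each $0<\alpha\le c\kappa/h$, some broadcast scheduler forces*
$$
\liminf_{T\to\infty}\big(\mathbb E\theta_T-\theta^*\big)\ge\frac{1}{25\sqrt\omega(1-\gamma)}.\tag{4}
$$
*If $\gamma\ge0.99$ and $\omega\le1/2$, there is another such instance on which, for each $\alpha$ below a threshold $\alpha_0(N,\gamma)>0$, some broadcast scheduler forces $\delta_T\to\infty$ almost surely.*

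*(b) Under i.i.d. sampling, Theorem 2 holds for all broadcast schedulers, with $b\bar\tau$ replaced by $2^{\tau_{\max}}$ and $h$ by $\tau_{\max}$. Conversely, if $N\le2^{\tau_{\max}/2-2}$ and $0<\alpha\le c\kappa/\tau_{\max}$, then (4) holds for some scalar instance and some broadcast scheduler, which may deliver out of order.*

**Discussion:** We compare these bounds with [1, Theorem 1]. For delays independent of the data, that result gives a steady-state error of
$$
O\big(\sigma^2(\tau+\tau_{\max})(\alpha/N+\alpha^3)/\kappa\big),
$$
where $\tau$ is the mixing time at precision $\alpha^2$.

*Linear convergence speedup.* The bound of [1] vanishes with $\alpha$, which leads to the rate $\tilde O(1/(NT))$. One bit of feedback per round rules this out. By (2) and (3), the worst-case error still decreases as $1/N$, but it no longer decreases with $\alpha$. Since (2) is a bias of fixed sign, averaging the iterates does not remove it.

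*Stability.* In the range of Theorem 1(b), the number of agents needed to guarantee stability is of order $b\bar\tau/(\omega(1-\gamma))$. A smaller step size cannot compensate for too few agents.

*Effect of asynchronous delays.* The sum of mixing time and delay, which [1] interprets as an effective delay, is the exact parameter here. However, the conclusion of [1], [4] that slow mixing masks delays does not carry over. Without delays the scheduler has no choice, and the error vanishes with $\alpha$. With delays of one step, the worst-case error is already proportional to $\tau_{\rm mix}$.

*Role of Markovian sampling.* Under i.i.d. sampling, averaging hides which agent produced which observation, provided $N$ is exponential in $\tau_{\max}$. Markovian observations can be linked over time, and this protection is lost. The state space in Theorem 3(a) has to grow with $N$. Indeed, $v_k$ is determined by the past iterates and the counts of the (delay, transition) pairs. Hence every broadcast scheduler has rate $\lceil(\tau_{\max}+1)|\mathcal S|^2\log_2(N+1)\rceil$, and Theorem 2 applies to it.

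## IV. Proof of the main results

For a function $f$ on transitions, let $\pi f$ be its mean under $s\sim\pi$, $s'\sim P(s,\cdot)$, and let
$$
\bar f_k=\frac1N\sum_{i=1}^Nf(o_{i,t_{i,k}}).
$$
We regard $R$ as the function $(s,s')\mapsto R(s)$. Mutual information is measured in nats. We use three known facts about finite-valued random variables.

**Lemma 1.**

*(i) (Strong data processing [16, Theorem 1 and (17)].) Let $Z\to X\to X'$ be a Markov chain. If any two rows of the kernel from $X$ to $X'$ are within total variation distance $1/2$, then $I(Z;X')\le\frac12I(Z;X)$.*

*(ii) (Donsker–Varadhan; see [10], [17].) For every real function $F$,*
$$
\mathbb EF(Z,W)\le I(Z;W)+\max_z\log\mathbb Ee^{F(z,W)}.
$$

*(iii) (McDiarmid; see [17].) Suppose that a function of $N$ independent variables changes by at most $d$ when one variable changes. Then it exceeds its mean by $y\ge0$ with probability at most $\exp(-2y^2/(Nd^2))$.*

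**Outline of the proof.** Our schedulers work in *epochs* of $H$ rounds. Each position in an epoch is either *probing*, with time stamps fixed in advance, or *selecting*, with time stamps that depend on the feedback. Section IV-A converts a selection bias into an error or into divergence. Section IV-B creates such a bias by testing up to a constant multiple of $b\bar\tau$ groups of agents per epoch. Section IV-C shows that a rate-$b$ scheduler holds only $O(b\bar\tau)$ nats of useful information. Section IV-D treats exact broadcasts.

### A. Two scalar recursions

*Constant feature.* Let $\phi\equiv\sqrt\omega$, $|R|\le1$, $\pi R=0$ and $\theta_0=0$. Then $\theta^*=0$ and $\sigma=1$. Put $y_k=\sqrt\omega(1-\gamma)\theta_k$ and $\beta=\alpha\kappa$. A message with time stamp $t$ equals $\sqrt\omega(R(s_{i,t})-y_t)$, so (1) becomes
$$
y_{k+1}=y_k+\beta w_k,\qquad w_k=\bar R_k-\frac1N\sum_iy_{t_{i,k}}.\tag{5}
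$$

**Lemma 2.** *Suppose that $\beta\max\{H,\tau_{\max}\}\le10^{-3}$ and $\limsup_k\mathbb E|\bar R_k|\le2A$.*

*(i) We have $\limsup_k\mathbb E|w_k|\le8A$.*

*(ii) Suppose also that at least a third of the positions are selecting, that $\liminf\mathbb E\bar R_k\ge A/6$ along selecting rounds, and that $\mathbb E\bar R_k\to0$ along probing rounds. Then $\liminf_k\mathbb Ey_k\ge A/25$.*

*Proof.* Let $z_k=y_k-\frac1N\sum_iy_{t_{i,k}}$. Then
$$
y_{k+1}=(1-\beta)y_k+\beta(\bar R_k+z_k),\qquad|z_k|\le\beta\sum_{j=(k-\tau_{\max})_+}^{k-1}|w_j|.
$$
Induction gives $|y_k|\le2$, $|w_k|\le3$ and $|z_k|\le1$. Hence $w=\limsup\mathbb E|w_k|$ is finite. The display gives $\limsup\mathbb E|z_k|\le10^{-3}w$ and $\limsup\mathbb E|y_k|\le2A+10^{-3}w$. Since $w_k=\bar R_k+z_k-y_k$, we get $w\le4A+0.002w$, which proves (i).

For (ii), write
$$
\mathbb Ey_{k+1}=\sum_{j\le k}\beta(1-\beta)^{k-j}\,\mathbb E[\bar R_j+z_j].
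$$
The total weight tends to one. Over any $H$ consecutive rounds, the smallest weight is at least $0.999$ times the largest. Selecting rounds therefore carry asymptotic weight at least $0.333$, and $\liminf\mathbb Ey_k\ge0.333A/6-0.008A\ge A/25$. ∎

*Zero reward.* Let $R\equiv0$, $0<\phi\le1$ and $\theta_0=1$. Again $\theta^*=0$ and $\sigma=1$. Now $\mathbf g(\theta,o)=f(o)\theta$, where
$$
f(s,s')=\phi(s)\big(\gamma\phi(s')-\phi(s)\big)\in[-1,1].\tag{6}
$$

**Lemma 3.** *If $\alpha\bar\tau\le1/4$, then $\theta_k>0$ and*
$$
|\theta_j/\theta_k-1|\le4\alpha(k-j)\qquad\text{for }0\le k-j\le\bar\tau.\tag{7}
$$
*Suppose also that the average of $\bar f_k$ over each epoch is at least a fixed function of that epoch's observations, and that this function has stationary mean at least $\Lambda$. Then $\liminf_TT^{-1}\log\theta_T\ge\alpha(\Lambda-8\alpha\bar\tau)$ almost surely.*

*Proof.* Assume that $\theta_j>0$ and $|v_j|\le2\theta_j$ for all $j<k$. Then $\theta_k>0$, and $\theta_j\le(1-2\alpha)^{-\bar\tau}\theta_k\le2\theta_k$ for $0\le k-j\le\bar\tau$. Thus $|v_k|\le2\theta_k$, which closes the induction. Summing the increments gives (7).

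Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$
\log(\theta_{k+1}/\theta_k)\ge\alpha v_k/\theta_k-4\alpha^2\ge\alpha\bar f_k-8\alpha^2\bar\tau.
$$
The observation blocks of successive epochs form a finite irreducible Markov chain. Its strong law of large numbers gives the claim. ∎

### B. Proof of Theorem 1

*The chain.* On $\{-1,0,1\}$, let $\pi(\pm1)=q/2$ and $\pi(0)=1-q$, omitting state $0$ if $q=1$. From $s$, the chain moves to $-s$ with probability $1-p$, and otherwise draws its next state from $\pi$. It is irreducible and aperiodic, and it mixes within any $\tau_{\rm mix}\ge1/p$. Set
$$
\eta=10^{-4},\qquad L=\lfloor10^{-6}\max\{\tau_{\rm mix},\tau_{\max}\}\rfloor-1,\qquad H=100(L+1).
$$
For small $c$, we have $L\ge10^{-6}\bar\tau/4$. In *Case A*, where $\tau_{\rm mix}\ge\tau_{\max}$, take $p=\eta/H$. In *Case B*, where $\tau_{\rm mix}<\tau_{\max}$, take $p=\eta/3$. In both cases $1/p\le\tau_{\rm mix}$.

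*The scheduler.* Split the agents as evenly as possible into $K=\min\{N,bL\}$ *groups*. With $\nu=N/K$, the group sizes lie in $[\nu/2,2\nu]$. Arrange the groups into at most $b$ *teams* of at most $L$ groups each. A team's feedback bit is $1$ if the sum of its messages is at least as large as in the previous round. For $b=1$, this is the bit stated in the theorem.

Measure time from the start of the current epoch. Rounds $0,\dots,L$ are probing, and the others are selecting. The $\ell$-th group of a team has a *phase* $a$:

- In rounds $j<\ell$, its phase is $0$.
- In rounds $\ell\le j\le L$, its phase is $1$.
- In rounds $j>L$, its phase is $1$ if the team's bit in round $\ell$ was $1$, and $2$ otherwise.

An agent in phase $a$ uses time stamp $u(j,a)$ in round $j$. In Case A, $u(j,a)$ is the largest integer at most $j$ with the same parity as $a$, so delays are at most $1$. In Case B, $u(j,a)=a$, so delays are below $H\le\tau_{\max}$. Delivery is in order in both cases.

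*Bounding the selection gain.* Fix $f$ with $|f|\le1$. For a group $G$, define
$$
S_G^a=\sum_{i\in G}f\big((-1)^as_{i,0},(-1)^{a+1}s_{i,0}\big).
$$
This is the group's sum in phase $a$ if all its chains alternate perfectly. Note that $S_G^2=S_G^0$. If $G$ is the $\ell$-th group of its team, let $D_G$ be the change, from round $\ell-1$ to round $\ell$, in the team's sum of $f$ over the delivered observations.

**Lemma 4.** *Suppose that, for each $G$, the corresponding change in the team's message sum is a positive multiple of $D_G+\zeta_G$. Then, in every selecting round $j$,*
$$
\bar f_j\ge\frac1N\sum_G\Big(\max\{S_G^0,S_G^1\}-|\zeta_G|-\mathcal D_{G,j}\Big),\tag{8}
$$
*where $\mathcal D_{G,j}$ is a fixed function of the epoch's observations. Its stationary mean is at most $0.004\,\nu q$. If $q=1$ and $f(s,s')=s$, this mean is also at most $0.2\sqrt\nu$.*

*Proof.* Assume stationarity when computing probabilities. Call a step a *slip* if $s_{i,t+1}\ne-s_{i,t}$. Each step is a slip with probability at most $2pq$.

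Call a random variable a *defect* if it is a sum of independent terms in $[-2,2]$ whose probabilities of being nonzero add up to at most $4\eta\nu q$. We need two kinds of defects.

First, for fixed $j$ and $a$, consider $\sum_{i\in G}f(o_{i,u(j,a)})-S_G^a$. It has at most $2\nu$ terms. Each vanishes unless one of the first $u(j,a)+1\le\eta/p$ steps is a slip. It is therefore a defect.

Second, consider the contribution to $D_G$ of the agents outside $G$. Their phases do not change in round $\ell$, so the contribution is zero in Case B. In Case A, their time stamps advance by $0$ or $2$, and $o_{i,t+2}=o_{i,t}$ unless one of three steps is a slip. The probabilities add up to at most $2\nu L\cdot6pq\le4\eta\nu q$, so this is also a defect.

It follows that $D_G$ differs from $S_G^1-S_G^0$ by three defects. If the bit selects the smaller of $S_G^0$ and $S_G^1$, then their gap is at most $|\zeta_G|$ plus the absolute values of these three defects. The group's actual sum in round $j$ differs from the selected $S_G^a$ by one of two further defects, according to whether $a=1$ or $a=2$. This proves (8), with $\mathcal D_{G,j}$ the sum of the five absolute values.

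A defect has mean absolute value at most $8\eta\nu q$. If $q=1$ and $f(s,s')=s$, its terms are centered, and the second moment gives the bound $4\sqrt{\eta\nu}$. Multiplying by five completes the proof. ∎

*Proof of part (a).* Take $q=1$, $R(s)=s$, the constant feature, and $f=R$. Let $A=\nu^{-1/2}$. The law of an epoch's observations converges to the stationary law, so limits of expectations of their functions can be computed under stationarity.

In any round, a group's reward sum is one of at most two fixed sums of $|G|$ independent signs. Hence
$$
\limsup_k\mathbb E|\bar R_k|\le\frac2N\sum_G\sqrt{|G|}\le2A.
$$
Also, $\mathbb E\bar R_k\to0$ along probing rounds.

Lemma 4 applies with $\zeta_G=-\sum_i(y_{t_{i,\ell}}-y_{t_{i,\ell-1}})$, where the sum runs over the team. There are at most $2\nu L$ terms, and their time stamps are deterministic and advance by at most $2$. By Lemma 2(i),
$$
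\limsup\mathbb E|\zeta_G|\le32\nu L\beta A\le0.001\sqrt\nu.
$$

Since $S_G^1=-S_G^0$, the maximum in (8) is $|S_G^0|$. Hölder's inequality gives
$$
\mathbb E|S_G^0|\ge\frac{(\mathbb E|S_G^0|^2)^{3/2}}{(\mathbb E|S_G^0|^4)^{1/2}}\ge\sqrt{|G|/3}\ge0.4\sqrt\nu.
$$
Along selecting rounds, (8) thus yields $\liminf\mathbb E\bar R_k\ge(0.4-0.001-0.2)A\ge A/6$. Lemma 2(ii) now gives (2), because $A^2=\min\{1,bL/N\}$. ∎

*Proof of part (b).* Take zero reward, $q=1000\kappa$, and
$$
\phi(0)=\sqrt\omega,\qquad\phi(-1)=1/4,\qquad\phi(1)=1.
$$
For small $c$, the hypotheses give $\phi^2\ge\omega$, $\nu q\le1/200$ and $\alpha\bar\tau\le\kappa/24$. The function (6) satisfies $f(0,0)=-\kappa$ and $f(-1,1)\ge1/16$.

Let $X$ count the agents of $G$ with $s_{i,0}\ne0$. If $X=1$, one of the two phases assigns that agent the transition $(-1,1)$. Checking the cases $X=0$, $X=1$ and $X\ge2$, we obtain
$$
\max\{S_G^0,S_G^1\}\ge-\kappa|G|+\tfrac1{16}X-\tfrac{17}{16}X(X-1).
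$$
Under stationarity, $X$ is binomial with mean $|G|q\le0.01$. The right side therefore has mean at least $0.05|G|q$.

Next, divide the change in the team's message sum by $\theta_\ell>0$, and write the result as $D_G+\zeta_G$. Only agents whose time stamps change contribute. In Case A, there are at most $2\nu L$ of them, with new and old time stamps within $1$ and $2$ of $\ell$. In Case B, there are at most $2\nu$, with both time stamps within $L$ of $\ell$. By (7), in both cases,
$$
|\zeta_G|\le24\alpha\nu L\le\kappa\nu=0.001\,\nu q.
$$

By (8), in a selecting round $\bar f_j$ is at least a function of the epoch's observations with stationary mean at least $0.045q$. In a probing round, $\bar f_j$ is itself such a function, with mean $\pi f\ge-\kappa-2q\ge-3q$. Since
$$
0.99\cdot0.045q-0.01\cdot3q\ge10\kappa,
$$
Lemma 3 applies with $\Lambda=10\kappa$ and proves the claim. ∎

### C. Proof of Theorem 2

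Let $\mathcal F_k$ be generated by $U$ and the observations with time stamps below $k$. For $k\ge h$, put $k'=k-h$ and $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal F_{k'}]$. Define $\iota=2b\bar\tau/N$. For large $C_0$, we have $4/N\le\iota\le\kappa/76$. The function $\xi(o)=\mathbf g(\theta^*,o)$ satisfies $\pi\xi=0$ and $\|\xi\|\le3\sigma$.

*Bounding the selection bias.* The following lemma replaces independence across agents.

**Lemma 5.** *Let $k\ge h$. Let the real function $f$ and the number $\lambda>0$ be $\mathcal F_{k'}$-measurable, with $\lambda|f|\le1$. Then*
$$
\mathbb E'\bar f_k\le\pi f+\lambda\,\pi f^2+\frac{2\iota}{\lambda},\qquad\mathbb E'\|\bar\xi_k\|^2\le131\sigma^2\iota.\tag{9}
$$

*Proof.* Fix a realization of $\mathcal F_{k'}$. The agents' subsequent trajectories are independent. For $j\ge k'$, let
$$
Z_j=(Y_{k'},\dots,Y_{j-1}),\qquad J_j=I\big(Z_j;(s_{i,j})_{i\le N}\big).
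$$
Write $X_i=s_{i,j}$ and $X_i'=s_{i,j+\tau_{\rm mix}}$. Independence, Lemma 1(i) and ordinary data processing give
$$
\begin{aligned}
I(Z_j;X')&=\sum_iI(Z_j,X'_{<i};X_i')\le\frac12\sum_iI(Z_j,X'_{<i};X_i)\\
&\le\frac12\sum_iI(Z_j,X_{<i};X_i)=\frac12J_j.
\end{aligned}
$$
Each feedback word adds at most $b$ nats. Hence $J_{j+\tau_{\rm mix}}\le J_j/2+b\tau_{\rm mix}$. Since $J_{k'}=0$ and $h-\tau_{\max}$ is a multiple of $\tau_{\rm mix}$, we get $J_{k-\tau_{\max}}\le2b\tau_{\rm mix}$.

Let $W$ collect all states from time $k-\tau_{\max}$ to time $k+1$. The vector $\mathbf t=(t_{i,k})_i$ is a function of $Z_k$. By the Markov property,
$$
I(\mathbf t;W)\le J_{k-\tau_{\max}}+b\tau_{\max}\le N\iota.\tag{10}
$$

For any fixed vector $\mathbf u$ of admissible time stamps, the $o_{i,u_i}$ are independent. Each is within total variation distance $1/N$ of a stationary transition, by the choice of $h$.

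Take $F(\mathbf u,W)=\lambda\sum_if(o_{i,u_i})$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$
\log\mathbb E'e^{F(\mathbf u,W)}\le N(\lambda\,\pi f+\lambda^2\pi f^2)+4.
$$
Lemma 1(ii), (10) and $4\le N\iota$ give the first inequality in (9).

For the second, let $\Xi_{\mathbf u}=\|\frac1N\sum_i\xi(o_{i,u_i})\|$. Its mean is at most $3\sigma/\sqrt N+6\sigma/N\le9\sigma/\sqrt N$. Take
$$
F(\mathbf u,W)=\frac{N}{36\sigma^2}\Big(\Xi_{\mathbf u}-\frac{9\sigma}{\sqrt N}\Big)_+^2.
$$
By Lemma 1(iii) with $d=6\sigma/N$, this exceeds $z$ with probability at most $e^{-2z}$. Thus $\mathbb E'e^{F(\mathbf u,W)}\le2$. Lemma 1(ii) and (10) yield
$$
\mathbb E'\|\bar\xi_k\|^2\le162\sigma^2/N+72\sigma^2(\iota+1/N)\le131\sigma^2\iota.\qquad∎
$$

*Bounding the drift.* Let $x=\theta_{k'}-\theta^*$ and $\tilde v_k=\frac1N\sum_i\mathbf g(\theta_{k'},o_{i,t_{i,k}})$. We claim that
$$
\mathbb E'\langle x,\tilde v_k\rangle\le-\frac\kappa4\|x\|^2+\frac{75\sigma^2\iota}{1-\gamma}.\tag{11}
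$$
Assume $x\ne0$, and put $V(s)=\langle\phi(s),x\rangle$. Then $\langle x,\mathbf g(\theta_{k'},o)\rangle=f_1(o)+f_2(o)$, where
$$
f_1(o)=-V(s)\big(V(s)-\gamma V(s')\big),\qquad f_2(o)=\langle x,\xi(o)\rangle.
$$
Let $Q=-\pi f_1$. As in [15], Cauchy–Schwarz gives $Q\ge(1-\gamma)\pi V^2\ge\kappa\|x\|^2$. Moreover, the stationary mean of $(V(s)-\gamma V(s'))^2$ equals $2Q-(1-\gamma^2)\pi V^2\le2Q$. Therefore
$$
|f_1|\le2\|x\|^2,\quad\pi f_1^2\le2\|x\|^2Q,\quad|f_2|\le3\sigma\|x\|,\quad\pi f_2^2\le\frac{9\sigma^2Q}{1-\gamma}.
$$
Apply (9) to $f_1$ with $1/\lambda=8\|x\|^2$, and to $f_2$ with $1/\lambda=3\sigma\|x\|+36\sigma^2/(1-\gamma)$. Since $\pi f_2=0$, the two bounds add up to at most
$$
-\frac Q2+19\iota\|x\|^2+\frac{75\sigma^2\iota}{1-\gamma}.
$$
With $\iota\le\kappa/76$, this proves (11).

*Concluding the proof.* Define
$$
\rho=1-\frac{\alpha\kappa}4,\qquad M_\infty=\frac{600\sigma^2\iota}{\kappa(1-\gamma)},\qquad M_k=18\sigma^2\rho^k+M_\infty.
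$$
Since $\rho^h\ge1/2$, we have $M_j\le2M_k$ for $0\le k-j\le h$, and $M_k\ge9\sigma^2$ for $k\le h$. Together with (9), this gives $\mathbb E\|\bar\xi_k\|^2\le M_k$ for all $k$.

We argue by induction, starting from $\delta_0^2\le M_0$. Suppose that $\mathbb E\delta_j^2\le M_j$ for $j\le k$, and that $\mathbb E\|v_j\|^2\le16M_j$ for $j<k$. The quantity
$$
\Delta_k=\alpha\sum_{j=(k-h)_+}^{k-1}\|v_j\|
$$
bounds the distance between any two iterates with indices in $[(k-h)_+,k]$. Its $L^2$ norm is at most $6\alpha h\sqrt{M_k}$. Since $\|v_k\|\le\|\bar\xi_k\|+2\delta_k+2\Delta_k$, we obtain $\mathbb E\|v_k\|^2\le16M_k$.

If $k<h$, then $\delta_{k+1}\le\sigma+\Delta_k+\alpha\|v_k\|$. The right side has $L^2$ norm at most $\sigma+10\alpha h\sqrt{M_k}\le\sqrt{M_{k+1}}$.

If $k\ge h$, we use
$$
\langle\theta_k-\theta^*,v_k\rangle\le\langle x,\tilde v_k\rangle+\Delta_k\|v_k\|+2\delta_{k'}\Delta_k,\qquad\|x\|^2\ge\delta_k^2-2\delta_k\Delta_k.
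$$
Expanding $\delta_{k+1}^2$ and applying (11) and Cauchy–Schwarz gives, for large $C_0$,
$$
\mathbb E\delta_{k+1}^2\le\Big(1-\frac{\alpha\kappa}2+110\alpha^2h\Big)M_k+\frac{150\alpha\sigma^2\iota}{1-\gamma}\le\rho M_k+(1-\rho)M_\infty=M_{k+1}.
$$
This closes the induction and proves (3). ∎

### D. Proof of Theorem 3

*Identifying the agents.* Let the state of an agent be $s_t=(\chi_{t-2},\chi_{t-1},\chi_t)$, where each new *tag* $\chi_t$ is independent and uniform on $\{\pm1,\dots,\pm n\}$. All rows of $P^3$ are uniform.

Put $L=\lceil\log_2N\rceil$ and $H=3(L+1)$. Call an epoch *clean* if the $N(H+3)$ tags in its observations are distinct. For some $n=\mathrm{poly}(N)$, every epoch after the first is clean with probability at least $1-10^{-4}$.

Suppose for now that, after each round of a clean epoch, the scheduler can recover the unlabeled set $\{s_{i,t_{i,k}}:i\le N\}$. It proceeds as follows.

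- In round $0$, all delays are zero.
- In round $j=1,\dots,L$, the delay of agent $i$ is the $j$-th binary digit of $i-1$.
- The remaining rounds form $L+1$ pairs. In the first round of a pair, all delays are zero. The second round is selecting: an agent gets delay $1$ exactly when the last tag of its preceding delivered state is positive.

The last rule can be implemented in a clean epoch. Time stamps advance by $0$, $1$ or $2$, so states delivered in consecutive rounds share a tag exactly when they belong to the same agent. The number of shared tags reveals the advance. The scheduler can therefore link the states into $N$ sequences and read each owner's index from the delays in rounds $1,\dots,L$.

If decoding fails, the scheduler uses arbitrary delays in the selecting rounds. For $|f|\le1$, the value of $\bar f_k$ thus differs from its value under the ideal rule by at most twice the indicator that the epoch is not clean.

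*Proof of (4).* Use the constant feature. Choose $R$ within $0.01$ of $\frac12\operatorname{sgn}(\chi_t)$, with $\pi R=0$, so that a sum of $N$ rewards determines the multiset of states. Such an $R$ exists. The difference of two distinct count vectors is nonzero and orthogonal to the constants, so it excludes only a proper subspace of $\{\pi R=0\}$, and there are finitely many such differences.

By (5), the scheduler can compute $\bar R_k$ from the broadcasts and its own delays. It can therefore recover the delivered states.

Under the ideal rule, the sign of the last tag has mean $1/2$ in a selecting round. After the first epoch, we thus have $\mathbb E\bar R_k\ge0.25-0.01-0.0002\ge1/6$ in selecting rounds, and $\mathbb E\bar R_k=0$ in the others. Since $H\le3h$, Lemma 2 applies with $A=1$ and gives (4).

*Proof of divergence.* Use zero reward. Let $\phi_0(s)$ be $1$ if the middle tag of $s$ is positive, and $0.8$ otherwise.

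With this feature and $\gamma=1$, the value of (6) at $o_t$ depends only on the signs of $(\chi_{t-1},\chi_t)$. It is $0.16$ for $(-,+)$, $-0.2$ for $(+,-)$, and $0$ otherwise. Its stationary mean is $-0.01$ in a probing round and $0.08$ in an ideal selecting round. The epoch average is $0.02$.

Now choose $\phi(s)\in(\phi_0(s)-10^{-3},\phi_0(s))$ so that a sum $\sum_{i\le N}f(s_i,s_i')$ with all $s_i\ne s_i'$ determines the multiset of the $s_i$. A generic choice works, because such a sum is a polynomial in the features in which the coefficient of $\phi(s)^2$ is minus the multiplicity of $s$. Note that $\phi^2\ge1/2$.

In a clean epoch, $N\bar f_k$ is one of these finitely many sums. By (7), $|Nv_k/\theta_k-N\bar f_k|\le4\alpha N$. For small $\alpha$, the scheduler therefore recovers the delivered states by rounding.

Passing to $\gamma\ge0.99$, perturbing the features, and allowing for unclean epochs reduce the mean by at most $0.01$, $0.003$ and $0.0002$, respectively. Lemma 3 applies with $\Lambda=0.006$ and gives divergence for small $\alpha$. This proves part (a).

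*The lower bound under i.i.d. sampling.* Let the states be single tags, let $P$ be uniform, and put $H=2(L+1)\le\tau_{\max}$. Use the constant feature, and choose $n$ and $R$ as in the proof of (4). Measure time from the start of the epoch.

In round $j=1,\dots,L$, give agent $i$ the time stamp equal to the $j$-th binary digit of $i-1$. If the $2N$ tags at times $0$ and $1$ are distinct, the rounds in which a tag from round $0$ is absent identify its owner. In the last $L+1$ rounds, use time stamp $0$ if that tag is positive, and time stamp $1$ otherwise. The ideal mean sign is again $1/2$, so Lemma 2 gives (4).

*The upper bound under i.i.d. sampling.* Put $h=\tau_{\max}$ and $\iota=2^{\tau_{\max}+3}/N$. We show that every $\mathcal F_{k'}$-measurable vector function $\psi$ with $\pi\psi=0$ satisfies
$$
\mathbb E'\|\bar\psi_k\|^2\le\iota\,\pi\|\psi\|^2.\tag{12}
$$

Fix a time stamp $t\in[k',k]$. At *level* $l\ge0$, partition the agents into $2^l$ possibly empty *cells*, according to which of the rounds $t,\dots,t+l-1$ used their observation from time $t$. Let $\mathcal H_l$ be generated by $U$, all observations with other time stamps, the labeled cells, and the multiset of time-$t$ observations in each cell.

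In each of these rounds, the agents using time stamp $t$ form a union of cells, and (1) depends on their observations only through their multiset. Induction over the rounds has two consequences.

- The iterates up to $\theta_{t+l}$, and hence the cells at level $l+1$, are determined by $\mathcal H_l$.
- Permuting the time-$t$ observations within the level-$l$ cells changes neither these iterates nor the data generating $\mathcal H_l$.

Such permutations preserve probability. Given $\mathcal H_l$, the observations in a child $\mathcal B$ of a cell $\mathcal C$ are therefore a sample without replacement from those in $\mathcal C$.

Let $m_{\mathcal C}$ and $\mu_{\mathcal C}$ be the averages of $\psi$ and $\|\psi\|^2$ over the time-$t$ observations in $\mathcal C$, both zero if $\mathcal C$ is empty. Then
$$
\mathbb E[\mu_{\mathcal B}\mid\mathcal H_l]\le\mu_{\mathcal C},\qquad\mathbb E\big[|\mathcal B|\,\|m_{\mathcal B}\|^2\mid\mathcal H_l\big]\le|\mathcal B|\,\|m_{\mathcal C}\|^2+\mu_{\mathcal C}.
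$$
The first inequality gives $\mathbb E'\mu_{\mathcal C}\le\pi\|\psi\|^2$ for every cell. Let $\mathcal E_{t,l}=\sum_{\mathcal C}|\mathcal C|\,\|m_{\mathcal C}\|^2$, summed over level $l$. Independence and the second inequality give
$$
\mathbb E'\mathcal E_{t,0}=\pi\|\psi\|^2,\qquad\mathbb E'\mathcal E_{t,l+1}\le\mathbb E'\mathcal E_{t,l}+2^{l+1}\pi\|\psi\|^2.
$$
Hence $\mathbb E'\mathcal E_{t,l}\le2^{l+1}\pi\|\psi\|^2$.

The agents with $t_{i,k}=t$ form a union of cells at level $k-t+1$. By convexity,
$$
\|\bar\psi_k\|^2\le\frac1N\sum_{t=k'}^k\mathcal E_{t,k-t+1},
$$
and (12) follows.

Taking $\psi=f-\pi f$ gives $\mathbb E'\bar f_k\le\pi f+\sqrt{\iota\,\pi f^2}$, which implies the first inequality in (9). Taking $\psi=\xi$ gives the second. The rest of Section IV-C depends on the sampling model and the scheduler only through (9) and $\iota\le\kappa/76$. It applies unchanged and proves part (b). ∎

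## V. Conclusion and Future Work

We showed that the $\tilde O(1/(NT))$ guarantee for `AsyncMATD` does not extend to delays driven by even one bit of feedback per round. In the ranges of Theorems 1 and 2, the ratio $b(\tau_{\rm mix}+\tau_{\max})/N$ governs both the worst-case error and stability. Our lower bounds concern the update rule (1), and we did not optimize their constants. The examples of Theorem 3 also rely on high-precision broadcasts. Open questions include the sharp dependence on $|\mathcal S|$ for broadcast schedulers, and whether a server that uses the time stamps can restore a vanishing error.
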